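\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\msf}[1]{\mathsf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\X}{\msf{X}}
\newcommand{\Y}{\msf{Y}}
\newcommand{\Z}{\msf{Z}}
\newcommand{\W}{\msf{W}}
\newcommand{\V}{\msf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Discrete Signaling in Place of Dirty Paper Coding: The Cost of Separate Encoding for the Multi-Antenna Gaussian Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the single-antenna Gaussian broadcast channel (GBC), adding up independent discrete signals and treating interference as noise (TIN) costs each user a bounded number of bits. We ask what it costs with several transmit antennas, where capacity is attained by encoding the messages jointly. We consider the real GBC with $K$ single-antenna receivers, a sum power constraint, and time sharing. We prove that the worst-case gap per user, over all channels and all numbers of antennas, is $(\frac12+o(1))\log_2K$. Finite constellations with TIN are always within $\frac12\log_2(\pi eK/6)$ bits per user of the whole capacity region. Conversely, on some channels with $\Theta(K/\log^2K)$ antennas, independent i.i.d.\ inputs of any distributions lose $\frac12\log_2K-O(\log\log K)$ bits per user, even with successive or joint decoding of the interference. Finally, no code that sends a sum of per-user codewords has a universal gap, whatever its block length and decoders: on an explicit channel with $\Theta(K)$ antennas, the gap is at least $(\frac12-o(1))\log_2\log_2K$.
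\end{abstract}

\begin{IEEEkeywords}
Multi-antenna broadcast channel, constellations, treating interference as noise, dirty paper coding.
\end{IEEEkeywords}

\section{Introduction}

The simplest downlink transmitter encodes each message on its own and sends the sum of the codewords. The simplest receiver decodes only its own message, treating interference as noise (TIN). With one transmit antenna, separate encoding achieves the capacity region of the Gaussian broadcast channel (GBC) if the receivers use successive interference cancellation (SIC). With several antennas, the capacity region is achieved by dirty paper coding (DPC)~\cite{WSS}, in which the codeword of one user depends on the messages of others.

For one antenna, discrete inputs make SIC nearly unnecessary. Following work on the interference channel~\cite{Dytso}, Shieh and Huang~\cite{Shieh} obtained a constant gap for the $K$-user GBC using pulse amplitude modulation (PAM) and TIN. Lattice constellations were treated in~\cite{Qiu}. Shao and Qiu~\cite{Shao} recently studied the whole two-user region of PAM, TIN and time sharing (TS), with gap bounds of $2.960$ and $4.160$ bits for the two users.

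For several antennas, Li, Yang and Shamai~\cite{Li} showed that Gaussian inputs with TIN have an unbounded gap already for two users. Their rate-splitting scheme with minimum mean square error precoding has a constant gap for two users, but not for three. They note that their analysis depends on the inputs being Gaussian. Integer forcing is within a constant of the sum capacity~\cite{He}, and DPC can be realized with scalar lattices~\cite{Sener}.

However, the last two schemes encode the messages jointly. This leaves the following question about the architecture of~\cite{Shao}: can independent discrete inputs replace DPC in the way that they replace SIC, and at what cost? A lower bound on the cost must exclude every way of aligning interference through the choice of input distributions. We know of no earlier bound of this kind for the multi-antenna GBC.

In this paper, we answer the question for $K$ single-antenna receivers with TS. In the worst case over channels and antenna numbers, the cost is $(\frac12+o(1))\log K$ bits \emph{per user}. It is attained by finite constellations with TIN, and decoding the interference does not improve its leading term. We also show that the worst-case gap tends to infinity for arbitrary separately encoded block codes. The scheme adapts the distributed modulo-lattice cancellation developed for the dirty multiple access channel~\cite{Philosof}, in particular the layered form due to Wang~\cite{Wang}. The two converses are the main contribution.

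\emph{Notations}: Logarithms are to base $2$. Sans serif letters are random, and $h(\cdot)$ is differential entropy. For a set $\mc S$ of users, $r(\mc S)=\sum_{k\in\mc S}r_k$ and $\X_{\mc S}=(\X_k)_{k\in\mc S}$. We write $[y]$ for the reduction of $y$ modulo $1$ into $[-\frac12,\frac12)$. All implied constants are absolute.

\section{System Model}\label{sec:model}

The transmitter has $N$ antennas and average power at most $P$. User $k\in\{1,\dots,K\}$ observes
\begin{equation}
\Y_k=\bs h_k^T\X+\Z_k ,
\end{equation}
where the vectors $\bs h_k\in\R^N$ are fixed and known to all, and the $\Z_k\sim\mc N(0,1)$ are independent. For beams $\bs v_1,\dots,\bs v_K\in\R^N$ with $\sum_k\|\bs v_k\|^2\le P$, put
\begin{equation}\label{eq:dpc}
a_{km}=\bs h_k^T\bs v_m,\qquad \nu_k=1+\sum_{m>k}a_{km}^2,\qquad
\gamma_k=\frac{a_{kk}^2}{\nu_k},\qquad C_k=\tfrac12\log(1+\gamma_k).
\end{equation}
The capacity region $\mc C$ is the closed convex hull of the tuples with $0\le R_k\le C_k$, over all beams and all orderings of the users~\cite{WSS,VJG}.

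Now let $\X=\sum_k\X_k$, where the $\X_k\in\R^N$ are independent with arbitrary distributions of finite variance. We may take them to have zero mean. Call $r\in\R_+^K$ \emph{decodable} if every receiver $j$ has a decoding set $\mc D_j\ni j$ such that
\begin{equation}\label{eq:dec}
r(\mc T)\le I(\X_{\mc T};\Y_j\mid \X_{\mc D_j\setminus\mc T})\qquad\text{for all }\mc T\subseteq\mc D_j .
\end{equation}
These are the rates of i.i.d.\ codebooks when receiver $j$ jointly decodes the users in $\mc D_j$; see~\cite{BEK}. They include SIC in any order. TIN is the case $\mc D_j=\{j\}$, that is, $r_j\le I(\X_j;\Y_j)$. We study three regions.
\begin{itemize}
\item $\mc R_{\rm JD}$ is the closure of the set of TS combinations of decodable tuples. Each slot is coded separately and has its own inputs, decoding sets and power $p=\E\|\X\|^2$. The mean of $p$ is at most $P$.
\item $\mc R_{\rm TIN}$ is defined in the same way, with $\mc D_j=\{j\}$ throughout.
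\item $\mc R_{\rm SE}$ is the closure of the rates achievable with vanishing error probability by \emph{separate encoding}. Here the transmitted block is $\sum_k\bs x_k(w_k)\in\R^{N\times n}$, where $w_k$ is the message of user $k$. The codebooks, decoders and block length $n$ are arbitrary.
\end{itemize}
Thus $\mc R_{\rm TIN}\subseteq\mc R_{\rm JD}\subseteq\mc R_{\rm SE}\subseteq\mc C$. For $N=1$, the last three regions coincide.

\section{Proposed Scheme and the Main Results}

\subsection{Proposed Signaling and Effective Noise Analysis}

Fix an ordering and beams as in~\eqref{eq:dpc}. User $i$ sends its data on beam $i$. On each later beam $k$, it sends a correction that cancels its own interference at receiver $k$ modulo a lattice. Let
\[
c_k=\sqrt{12/k},\qquad \beta_k=\frac{a_{kk}}{c_k(\nu_k+a_{kk}^2)} .
\]
Let $\msf U_i$ be uniform on the PAM set $\{0,1/M_i,\dots,(M_i-1)/M_i\}$. Let $\msf Q_{ik}$, $i\le k$, be dithers that are uniform on $[-\frac12,\frac12)$ and known to all. All these variables are independent. For $k=i,\dots,K$ in turn, set
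\begin{equation}\label{eq:scheme}
\msf S_{ik}=\Big[\msf U_i\mathbf 1\{k=i\}+\msf Q_{ik}-\beta_k\sum_{m=i}^{k-1}a_{km}c_m\msf S_{im}\Big],
\qquad\text{and let}\qquad \X_i=\sum_{k=i}^Kc_k\msf S_{ik}\bs v_k .
\end{equation}
For fixed dithers, $\X_i$ is a function of $\msf U_i$ alone. The inputs are then independent, and user $i$ has a constellation of at most $M_i$ points in $\R^N$.

\begin{lemma}\label{lem:eff}
Averaged over the dithers, $\E\|\X\|^2\le P$. Moreover, $[\beta_k\Y_k-\sum_{i\le k}\msf Q_{ik}]=[\msf U_k+\msf E_k]$, where $\msf E_k$ is independent of $\msf U_k$ and has variance $k/(12(1+\gamma_k))$.
\end{lemma}
\begin{IEEEproof}
Each $\msf S_{ik}$ contains a fresh dither. Hence the $\msf S_{ik}$ are i.i.d.\ uniform and independent of the data. Put $\msf S_k=\sum_{i\le k}\msf S_{ik}$. The variables $c_k\msf S_k$ are independent with zero mean and unit variance, and $\X=\sum_kc_k\msf S_k\bs v_k$. This gives the power bound. Summing~\eqref{eq:scheme} over $i\le k$ gives
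\[
\msf S_k+\beta_k\sum_{m<k}a_{km}c_m\msf S_m\equiv\msf U_k+\sum_{i\le k}\msf Q_{ik}\pmod 1 .
\]
So the identity holds with $\msf E_k=(\beta_ka_{kk}c_k-1)\msf S_k+\beta_k(\sum_{m>k}a_{km}c_m\msf S_m+\Z_k)$. Its variance is $c_k^{-2}(\nu_k^2+a_{kk}^2\nu_k)/(\nu_k+a_{kk}^2)^2=c_k^{-2}/(1+\gamma_k)$.
\end{IEEEproof}

\subsection{Main Results}

\begin{definition}
A region $\mc R$ is \emph{within $\Delta$ of capacity} if $(\max\{R_k-\Delta,0\})_k\in\mc R$ for every $R\in\mc C$. Let $\Delta_{\rm TIN}(K)$ be the least $\Delta$ for which $\mc R_{\rm TIN}$ is within $\Delta$ of capacity for all $N$, $P$ and $\bs h_1,\dots,\bs h_K$. Define $\Delta_{\rm JD}(K)$ and $\Delta_{\rm SE}(K)$ likewise.
\end{definition}

We have $\Delta_{\rm SE}\le\Delta_{\rm JD}\le\Delta_{\rm TIN}$. Each is nondecreasing in $K$, since one may add users with $\bs h_k=0$, whose signals only act as independent noise.

\begin{theorem}\label{thm:ach}
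For every channel of Section~\ref{sec:model}, the constellations~\eqref{eq:scheme} with TIN and TS achieve a region whose closure is within $\frac12\log(\pi eK/6)$ of capacity.
\end{theorem}

\begin{theorem}\label{thm:conv}
For all large $K$, there is a channel with $\Theta(K/\log^2K)$ antennas on which the gap of $\mc R_{\rm JD}$ is at least $\frac12\log K-O(\log\log K)$. Consequently,
\begin{equation}
\tfrac12\log K-O(\log\log K)\le\Delta_{\rm JD}(K)\le\Delta_{\rm TIN}(K)\le\tfrac12\log K+0.255 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:block}
For all large $K$,
\begin{equation}
\Delta_{\rm SE}(K)\ge\tfrac12\log\log K-\log\log\log K-O(1).
\end{equation}
The bound holds on an explicit channel with $\Theta(K)$ antennas and coefficients in $\{0,\pm1\}$.
\end{theorem}

\begin{example}
For $K=2$, user 2 sends PAM along $\bs v_2$. User 1 sends PAM along $\bs v_1$, with each point displaced along $\bs v_2$ by a sawtooth function. The gap is at most $0.755$ bit for every $N$, including the case $N=1$ of~\cite{Shao}. For $K=3$, it is at most $1.05$ bits.
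\end{example}

\begin{remark}
The loss in Theorem~\ref{thm:conv} is not confined to a few users. The proof exhibits a point of $\mc C$ such that any point of $\mc R_{\rm JD}$ within $\log N$ of it in every coordinate has a sum rate smaller by at least $(\frac12-o(1))K\log K$. Both converses are asymptotic and give no useful numerical bound for small $K$.
\end{remark}

\section{Proof of Theorem \ref{thm:ach}}

Let $\V$ be uniform on $[0,1/M_k)$ and independent of everything else. Then $[\msf U_k+\V]$ is uniform on an interval of length one. By Lemma~\ref{lem:eff} and data processing,
\begin{align}
I(\X_k;\Y_k\mid\msf Q)&\ge I(\msf U_k;[\msf U_k+\msf E_k+\V])=-h([\msf E_k+\V])\notag\\
&\ge-\frac12\log\Big(\frac{\pi e}{6}\Big(\frac{k}{1+\gamma_k}+\frac1{M_k^2}\Big)\Big).\label{eq:rate}
\end{align}
The last step uses the Gaussian entropy bound and the fact that reduction modulo $1$ does not increase entropy. As $M_k\to\infty$, \eqref{eq:rate} tends to $C_k-\frac12\log(\pi ek/6)$. The choice $M_k=\lceil\sqrt{1+\gamma_k}\rceil$ already gives $C_k-\frac12\log(\pi e(k+1)/6)$.

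The vector consisting of the $K$ rates and the power is a function of the dithers. Its mean lies in the convex hull of its values, so TS among finitely many dither values attains it. Further TS over orderings and beams covers $\mc C$, because $R\mapsto\max\{R-\Delta,0\}$ is convex. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:conv}}

The idea is as follows. A receiver observes only polylogarithmically many bits, while about $N$ weak users interfere with it. A change in the symbol of a typical weak user therefore moves the law of the interference by only about $N^{-1/2}$ in total variation. If the receiver has rate $r_j$, the shifts with this property have density at most about $2^{-r_j}N^{-1/2}$. On a generic channel these densities multiply over the receivers. Comparing their product with the number of available transmit vectors charges $\frac12\log N$ bits to each receiver. We describe the shifts by a few generators and then count the descriptions, a method borrowed from inverse Littlewood--Offord theory~\cite{TaoVu}.

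\subsection{Two Preliminary Bounds}

\begin{lemma}\label{lem:sum}
If $r$ is decodable at power $p$, then for every set $\mc S$ of users,
\[
r(\mc S)\le I(\X_{\mc S};\Y_{\mc S}\mid\X_{\mc S^c})\le\tfrac12\log\det\Big(\bs I+p\sum_{j\in\mc S}\bs h_j\bs h_j^T\Big).
\]
\end{lemma}
\begin{IEEEproof}
Take $j\in\mc S$ and $\mc T=\mc D_j\cap\mc S$. By~\eqref{eq:dec} and independence, $r(\mc T)\le I(\X_{\mc T};\Y_{\mc S}\mid\X_{\mc S^c})$. Induction applied to $\mc S\setminus\mc T$ and the chain rule give the first inequality. The second is the Gaussian entropy bound.
\end{IEEEproof}

For a Borel set $A\subseteq\R$ and $T>0$, let $\delta_T(A)=\sup_y|A\cap[y,y+T]|/T$, where $|\cdot|$ is Lebesgue measure. Suppose $\W$ is the sum of a standard Gaussian and an independent variable. Let $\rho(v)$ be the total variation distance between the laws of $\W$ and $\W+v$. Then $\rho$ is even and subadditive, and $\rho(v)\le\min\{1,|v|\}$. In particular, it is continuous. The next lemma is proved in Appendix B.

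\begin{lemma}\label{lem:period}
Let $B\ge6$, $\E\W^2\le2^{3B}$ and $T\le2^B$. Let $\V$ be uniform on $[0,T]$ and independent of $\W$, and suppose $\phi=I(\V;\V+\W)>4$. Then for $0<\eta\le1/(9B)$,
\[
\delta_T(\{v:\rho(v)\le\eta\})\le288\,B\,\eta\,2^{-\phi}.
\]
\end{lemma}

\subsection{Construction of the Channel}

Throughout, $N$ is sufficiently large. Set
\[
L=\lceil\log^2N\rceil,\quad K=NL,\quad b_\ell=\ell^4L,\quad B=b_L=L^5,\quad t=B^2,\quad P=1 .
\]
By adding users with zero channels, it suffices to treat these values of $K$. Split the users into layers $\mc L_1,\dots,\mc L_L$ of size $N$, and let $\mc L_{\le m}$ be the union of the first $m$ layers. For $j\in\mc L_\ell$, let
\[
\bs h_j=2^{b_\ell}\bs g_j,\qquad T_j=2^{b_\ell-L},\qquad\delta_j=\delta_{T_j},
\]
with $\bs g_j\in\R^N$ chosen below.

Let $\Gamma$ be the set of points of $2^{-B}N^{-3}\mathbb Z^N$ of norm at most $2$. Call $\bs x_1,\dots,\bs x_t\in\Gamma$ a \emph{spread sequence} if each term is at distance at least $2^{-L}$ from the span of its predecessors. Let $\mc F$ be the family of sets
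\begin{equation}\label{eq:family}
\Big\{\frac1N\Big(\theta+\sum_{u=1}^{3B}\sigma_uz_u\Big):\ \sigma_u\in\{0,\pm1\},\ |\theta|\le1\Big\},
\end{equation}
where $z_1,\dots,z_{3B}$ are integers of absolute value at most $2^{2B}$. Then
\[
|\Gamma|\le(5N^32^B)^N\le2^{NB+K},\qquad|\mc F|\le(2^{2B+1}+1)^{3B}\le2^{7t}.
\]

\begin{lemma}\label{lem:channel}
The $\bs g_j$ can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] $\|\bs g_j\|^2\le2N$ for all $j$.
\item[(b)] Some $R\in\mc C$ has $R(\mc L_{\le m})\ge Nb_m-2.1\,mN$ for all $m\le L$.
\item[(c)] For every spread sequence and all $A_1,\dots,A_K\in\mc F$,
\begin{equation}\label{eq:generic}
\sum_{(i,j):\ \bs h_j^T\bs x_i\in A_j}\log\frac1{\delta_j(A_j)}\le t(NB+11K).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Draw the $\bs g_j$ independently from $\mc N(0,\bs I)$. We show that all three properties hold with probability tending to one. For (a), this follows from the chi-square tail bound.

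For (b), let $\bs G_\ell$ be the square matrix with rows $\bs g_j^T$, $j\in\mc L_\ell$. Then $(\det\bs G_\ell)^2$ is a product of independent chi-square variables with $1,\dots,N$ degrees of freedom. Its logarithm has mean $N\log(N/e)+O(\log N)$ and variance $O(\log N)$. By Chebyshev's inequality, $(\det\bs G_\ell)^2\ge(N/3)^N$ for all $\ell$ with probability tending to one.

Order the users by layer. In layer $\ell$, use the Gram--Schmidt directions of its vectors $\bs g_j$ as beams, each with power $4^{-b_{\ell-1}}/(2N)$. The total power is at most $1$. Later beams of the same layer are orthogonal to $\bs g_j$. By (a), later layers contribute at most $4^{b_\ell}\sum_{m\ge\ell}4^{-b_m}\le2$ to $\nu_j$. Hence
\[
\sum_{j\in\mc L_\ell}C_j\ge N(b_\ell-b_{\ell-1})+\frac12\log\frac{(\det\bs G_\ell)^2}{(6N)^N}\ge N(b_\ell-b_{\ell-1})-\frac N2\log18,
\]
which gives (b).

For (c), a Gaussian variable of standard deviation at least $T$ lies in a set $A$ with probability at most $(1+2/\sqrt{2\pi})\delta_T(A)\le2\delta_T(A)$. To see this, cut $\R$ into intervals of length $T$ starting at the mean, and bound the density on each by its maximum. For a fixed spread sequence, $\bs h_j^T\bs x_i$ is Gaussian given $(\bs h_j^T\bs x_u)_{u<i}$, with standard deviation at least $T_j$. Different $j$ are independent.

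Fix a spread sequence, sets $A_j$, and a set of pairs $(i,j)$ over which the sum of $\log(1/\delta_j(A_j))$ exceeds $t(NB+11K)$. The probability that $\bs h_j^T\bs x_i\in A_j$ for all these pairs is at most $2^{tK}2^{-t(NB+11K)}$. There are at most $2^{t(NB+K)}2^{7tK}2^{tK}$ such choices. So (c) fails with probability at most $2^{-tK}$.
\end{IEEEproof}

\subsection{Rate Analysis for a Single Slot}

Fix a channel as in Lemma~\ref{lem:channel}, and put
\[
\epsilon=\frac{B^6}{\sqrt N},\qquad\Lambda=\log\frac1{2880B^2\epsilon}=\tfrac12\log K-O(\log\log K).
\]
For a decodable tuple $r$, call user $j$ \emph{active} if $r_j\ge3L$. Let $\mc A$ be the set of active users.

\begin{lemma}\label{lem:slot}
If $r$ is decodable at power $p\le\sqrt N$ and $r(\mc L_1)\ge K/2$, then
\[
r(\mc A)\le NB-\Lambda|\mc A|+O(K).
\]
\end{lemma}
\begin{IEEEproof}
Let $\W_j=\Z_j+\sum_{k\notin\mc D_j}\bs h_j^T\X_k$, and let $\rho_j$ be its function $\rho$. Let the $\V_j$ be uniform on $[0,T_j]$ and independent of each other and of everything else. Put $\phi_j=I(\V_j;\V_j+\W_j)$. Property (a) and the Gaussian entropy bound give
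\begin{equation}\label{eq:crude}
\E\W_j^2\le2^{3B},\qquad\phi_j\le B,\qquad r(\mc D_j)\le2B,\qquad\sum_{i\notin\mc D_j}I(\X_i;\W_j)\le2B,
\end{equation}
where the last bound uses the independence of the inputs. Similarly, $r_j\le2L$ for $j\in\mc L_1$.

\emph{Step 1: Comparing $r_j$ with $\phi_j$.}
Adding $\V_j$ does not decrease entropy. So~\eqref{eq:dec} gives, for $\mc T\subseteq\mc D_j$,
\begin{equation}\label{eq:split}
r(\mc T)\le h(\Y_j+\V_j\mid\X_{\mc D_j\setminus\mc T})-h(\W_j)
=\phi_j+I(\X_{\mc T};\Y_j+\V_j\mid\X_{\mc D_j\setminus\mc T}).
\end{equation}
Since $\bs h_j/T_j=2^L\bs g_j$, the last term is at most $I(\X;\bs h_j^T\X+\V_j)\le L+O(\log N)\le2L$. Hence $\phi_j\ge L>4$ for every active $j$.

Let $j$ be active. If $\mc D_j$ contains a second active user, taking $\mc T=\mc D_j$ gives $r_j\le\phi_j$. Otherwise, taking $\mc T=\{j\}$ gives $r_j\le\phi_j+I(\X_j;\Y_j+\V_j\mid\X_{\mc A^c})$. By independence, these mutual informations, summed over $j\in\mc A$, are at most
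\[
I\big(\X;(\bs h_j^T\X+\V_j)_{j\le K}\big)\le\frac12\log\det\Big(\bs I+12\cdot4^Lp\sum_j\bs g_j\bs g_j^T\Big)+\frac K2\log\frac{\pi e}6=O(K).
\]
Here we used that the matrix is $N\times N$ and $NL=K$. Thus
\begin{equation}\label{eq:step1}
r(\mc A)\le\sum_{j\in\mc A}\phi_j+O(K).
\end{equation}

\emph{Step 2: Shifts that few receivers notice.}
Call $\bs x\in\R^N$ \emph{good} if $\|\bs x\|\le1$ and $\rho_j(\bs h_j^T\bs x)\le\epsilon$ for all but at most $K/B$ receivers $j$. Let $\mc P=\{i\in\mc L_1:r_i\ge L/4\}$. Since $r(\mc L_1)\ge NL/2$ and $r_i\le2L$ on $\mc L_1$, we have $|\mc P|\ge N/8$. Let $\X_i'$ be an independent copy of $\X_i$.

Fix $j$ and $i\notin\mc D_j$. By Pinsker's inequality and the triangle inequality, the conditional laws of $\W_j$ given two independent values of $\X_i$ have mean total variation distance at most $\sqrt{2\ln2\,I(\X_i;\W_j)}$. Convolving both laws with that of $\bs h_j^T\X_i$ does not increase this distance, and it produces two translates of the law of $\W_j$. Therefore
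\[
\E\rho_j\big(\bs h_j^T(\X_i-\X_i')\big)\le\sqrt{2\ln2\,I(\X_i;\W_j)} .
\]
By~\eqref{eq:crude}, at most $2B$ members of $\mc P$ lie in $\mc D_j$. Using $\rho_j\le1$ for them and Jensen's inequality for the rest,
\[
\frac1{|\mc P|}\sum_{i\in\mc P}\E\rho_j\big(\bs h_j^T(\X_i-\X_i')\big)\le\frac{16B}N+\sqrt{\frac{32B\ln2}N}\le\frac B{\sqrt N}.
\]
Take $i$ uniformly from $\mc P$. By Markov's inequality, a given receiver exceeds $\epsilon$ with probability at most $B^{-5}$. So more than $K/B$ receivers do so with probability at most $B^{-4}$. Also, $\|\X_i-\X_i'\|>1$ with probability at most $2p/|\mc P|\le16/\sqrt N$. Hence $\X_i-\X_i'$ fails to be good with probability at most $2B^{-4}$.

Choose the set $\mc S$ of the $s=8t$ users in $\mc P$ with the smallest failure probabilities, and fix suitable values $\bs x_i'$ of $\X_i'$. Then the event $\mc E$ that $\X_i-\bs x_i'$ is not good for some $i\in\mc S$ has probability $\omega\le16B^{-2}$.

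\emph{Step 3: A spread sequence.}
Round every good vector to a nearest point of $\Gamma$. This moves the vector by at most $2^{-L}$ and changes each $\bs h_j^T\bs x$ by at most $1/N$. We claim that the rounded vectors contain a spread sequence.

Otherwise, greedy selection stops at a subspace $F$ of dimension less than $t$, and every good vector is within $2^{1-L}$ of $F$. Let $\bs H$ have rows $\bs h_i^T$, $i\in\mc S$, so that $\|\bs H\|\le\sqrt{2Ns}\,2^L$. Put $\msf F=\bs H\sum_{i\in\mc S}(\X_i-\bs x_i')$. Off $\mc E$, this vector has norm at most $N2^L$ and lies within $N$ of the subspace $\bs HF$. Given $\mc E$, each of its coordinates has variance at most $2N^{3/2}4^L/\omega$.

Apply Lemma~\ref{lem:sum} and condition on the indicator of $\mc E$. Off $\mc E$, use an orthonormal basis adapted to $\bs HF$. This gives
\[
\frac{sL}4\le I(\X_{\mc S};\msf F+\Z_{\mc S})
\le1+tL+s\log(2N)+\frac{\omega s}2\log\Big(1+\frac{2N^{3/2}4^L}{\omega}\Big)
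=\frac{sL}8+O(s\log N),
\]
where the term with $\omega$ is absent if $\omega=0$. This contradicts $L\ge\log^2N$ and proves the claim.

\emph{Step 4: Counting.}
Let $\bs x_1,\dots,\bs x_t$ be the spread sequence just found. Put $\mc I_j=\{i\le t:\rho_j(\bs h_j^T\bs x_i)\le2\epsilon\}$. Each $i$ belongs to all but at most $K/B$ of these sets. For $i\in\mc I_j$, let $z_{ij}$ be an integer nearest to $N\bs h_j^T\bs x_i$. Then $|z_{ij}|\le2^{2B}$ and $\rho_j(z_{ij}/N)\le3\epsilon$.

For each $j$, choose a maximal subfamily of $(z_{ij})_{i\in\mc I_j}$ whose subset sums are all distinct. Its size $u$ satisfies $2^u\le2u2^{2B}+1$, so $u\le3B$. By maximality, every $z_{ij}$ with $i\in\mc I_j$ is a combination of its members with coefficients in $\{0,\pm1\}$. Pad the subfamily with zeros, and let $A_j\in\mc F$ be the corresponding set~\eqref{eq:family}.

Then $\bs h_j^T\bs x_i\in A_j$ for all $i\in\mc I_j$. By subadditivity, $\rho_j\le9B\epsilon+1/N\le10B\epsilon$ on $A_j$. For active $j$, Lemma~\ref{lem:period} with $\eta=10B\epsilon$ gives
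\[
\log\frac1{\delta_j(A_j)}\ge\phi_j+\Lambda .
\]
All terms in~\eqref{eq:generic} are nonnegative. So for some $i$, the sum of $\phi_j+\Lambda$ over the active $j$ with $i\in\mc I_j$ is at most $NB+11K$. At most $K/B$ active users are omitted, each with $\phi_j+\Lambda\le2B$. Hence $\sum_{j\in\mc A}(\phi_j+\Lambda)\le NB+13K$. Together with~\eqref{eq:step1}, this proves the lemma.
\end{IEEEproof}

\subsection{Gap Analysis for the Time Sharing Region}

It remains to show that TS cannot avoid the loss by keeping users inactive. For a tuple $r$ that is decodable at power $p$, define the deficits
\[
d_m=Nb_m+\frac N2\log(1+2KNp)-r(\mc L_{\le m}),\qquad1\le m\le L .
\]
They are nonnegative by Lemma~\ref{lem:sum} and (a). Let $n_m$ be the number of inactive users in layer $m$. For $\mc S=\mc A\cap\mc L_{\le m}$, all eigenvalues of $\sum_{j\in\mc S}\bs h_j\bs h_j^T$ are at most $2KN4^{b_m}$, and at most $N-n_m$ of them exceed $2KN4^{b_{m-1}}$. The inactive users in $\mc L_{\le m}$ have total rate at most $3mK$. Since $b_m-b_{m-1}\ge m^3L$, Lemma~\ref{lem:sum} gives
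\begin{equation}\label{eq:inactive}
m^3Ln_m\le d_m+3mK .
\end{equation}

Suppose $p\le\sqrt N$. If $r(\mc L_1)\ge K/2$, then Lemma~\ref{lem:slot} and $\Lambda\le L$ bound the sum of all rates by $NB-\Lambda K+4L\sum_mn_m+O(K)$. Otherwise, $d_1\ge K/2$. Using~\eqref{eq:inactive}, we obtain in both cases
\begin{equation}\label{eq:linear}
d_L+4\sum_{m=1}^L\frac{d_m}{m^3}+2\Lambda d_1\ge\Lambda K-O(K).
\end{equation}
In a TS combination with mean power at most $1$, the slots with $p>\sqrt N$ occupy a fraction at most $N^{-1/2}$ of the time. The left side of~\eqref{eq:linear} is nonnegative in those slots. So~\eqref{eq:linear} also holds for the time averages $\bar d_m$.

Let $\mc R_{\rm JD}$ be within $\Delta$ of capacity. We may assume $\Delta\le\log N$, since otherwise there is nothing to prove. By (b) and Jensen's inequality, some TS combination satisfies
\[
\bar d_m\le mN(\Delta+3)+\frac N2\log(1+2KN)=O(mN\log N)\qquad\text{for all }m .
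\]
For this combination, the first term of~\eqref{eq:linear} is at most $K\Delta+O(K)$. The other two are $O(N\log^2N)=O(K)$. Hence $\Delta\ge\Lambda-O(1)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:block}}

The counting argument above applies to a single channel use. For arbitrary block lengths we use a different mechanism: a sum of many independent signals has entropy on many scales (compare~\cite{Hochman}).

Let $N$ be the largest power of two with $2N\le K$. It suffices to treat $2N$ users. There are $N$ \emph{weak} users, whose channels are the standard basis vectors $\bs e_k$. There are $N$ \emph{strong} users, whose channels are the rows $\bs w_j\in\{\pm1\}^N$ of a Hadamard matrix. Thus $\sum_j\bs w_j\bs w_j^T=N\bs I$. Let $q$ be the largest integer with $2q\log^2q\le\log N$, and let $P=N(q+1)$.

Order the weak users first, and use the beams $\sqrt q\,\bs e_k$ and $\bs w_j/\sqrt N$. By~\eqref{eq:dpc}, $\mc C$ contains the point at which each weak user and each strong user has rate, respectively,
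\begin{equation}\label{eq:point}
\tfrac12\log(1+q/2)\qquad\text{and}\qquad\tfrac12\log(1+N).
\end{equation}

Consider any separately encoded code of length $n$. Its codewords $\X_k\in\R^{N\times n}$ are independent, and we may center them. Let $r_{\rm w}$ and $r_{\rm s}$ be the averages of $\frac1nI(\X_k;\Y_k)$ over the weak and strong users. We show that
\begin{equation}\label{eq:trade}
r_{\rm w}\ge4\quad\Longrightarrow\quad r_{\rm s}\le\tfrac12\log(1+P)-\frac{\log N}{q\log q}.
\end{equation}
For a random vector $\msf A\in\R^n$, write $f_{\msf A}(\tau)=\frac1nI(\msf A;\msf A+\sqrt\tau\Z)$, where $\Z$ is an independent standard Gaussian vector. Let $\msf A_{kj}=\bs w_j^T\X_k$ be the signal of weak user $k$ at strong receiver $j$. Let $\bar f$ be the average of $f_{\msf A_{kj}}$ over all $N^2$ pairs. The average of $\E\|\msf A_{kj}\|^2$ equals the average of $\E\|\X_k\|_F^2$ over the weak users, which is at most $2nq$.

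\subsection{Rate of the Weak Users}

We use Maurey's sampling argument~\cite{Pisier}. We have $\bs e_k^T\X_k=\frac1N\sum_jw_{jk}\msf A_{kj}$. Draw $j_1,\dots,j_q$ independently and uniformly. Reveal these indices and the vectors $w_{j_uk}\msf A_{kj_u}+\sqrt q\,\Z^{(u)}$, $u\le q$, with independent standard Gaussian noises. The average of these $q$ vectors estimates $\bs e_k^T\X_k$ with mean square error at most $\E\|\X_k\|_F^2/q+n$. Removing the other users and applying the chain rule,
\[
\frac1nI(\X_k;\Y_k)\le\frac qN\sum_jf_{\msf A_{kj}}(q)+\frac12\log\Big(2+\frac{\E\|\X_k\|_F^2}{nq}\Big).
\]
Averaging over $k$ gives $r_{\rm w}\le q\bar f(q)+1$. Also, $\bar f(q^2)\le\frac12\log(1+2/q)\le2/q$. Therefore $r_{\rm w}\ge4$ implies
\begin{equation}\label{eq:window}
\bar f(q)-\bar f(q^2)\ge1/q .
\end{equation}

\subsection{Rate of the Strong Users}

Let $\msf B_j$ be the total interference at strong receiver $j$, without noise. Apply Lemma~\ref{lem:fisher} of Appendix A to any $m\le N$ of the summands $\msf A_{kj}$, and average over the choice of these summands. This gives
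\[
f_{\msf B_j}(mq)-f_{\msf B_j}(mq^2)\ge\frac1N\sum_k\big(f_{\msf A_{kj}}(q)-f_{\msf A_{kj}}(q^2)\big).
\]
Sum over the powers $m=1,q,q^2,\dots$ not exceeding $N$. There are at least $\log N/\log q$ of them. The left sides telescope to at most $f_{\msf B_j}(q)\le f_{\msf B_j}(1)$. By~\eqref{eq:window}, the average of $f_{\msf B_j}(1)$ over $j$ is at least $\log N/(q\log q)$.

The normalized mutual information of strong user $j$ equals $f_{\bs w_j^T\X}(1)-f_{\msf B_j}(1)$. The average of the first term is at most $\frac12\log(1+P)$. This proves~\eqref{eq:trade}.

\subsection{Gap Analysis}

Suppose $\mc R_{\rm SE}$ is within $\Delta<\frac12\log(1+q/2)-4$ of capacity. By~\eqref{eq:point} and Fano's inequality, there are codes with $r_{\rm w}\ge4$ and $r_{\rm s}\ge\frac12\log(1+N)-\Delta-o(1)$ as $n\to\infty$. Then~\eqref{eq:trade} gives
\[
\Delta\ge\frac{\log N}{q\log q}-\tfrac12\log(q+1)\ge\log q,
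\]
a contradiction. Hence $\Delta\ge\frac12\log q-\frac92$. Since $q=\Theta(\log K/(\log\log K)^2)$, the theorem follows. \hfill$\blacksquare$

\section{Conclusion}

For the GBC with single-antenna receivers and TS, independent finite constellations with TIN can replace DPC at a cost that depends only on the number of users. In the worst case this cost is $(\frac12+o(1))\log K$ bits per user. Neither other i.i.d.\ inputs nor the joint decoding rule~\eqref{eq:dec} improves the leading term. Two questions remain open. For arbitrary separately encoded block codes, our bounds leave the worst-case gap between the orders $\log\log K$ and $\log K$. Also, both converses use a growing number of antennas, and we do not know whether the gap stays bounded in $K$ for a fixed $N\ge2$.

\section*{Appendix A}

\begin{lemma}\label{lem:fisher}
Let $\msf A_0,\dots,\msf A_m\in\R^n$ be independent with finite second moments, and let $\msf B$ be their sum. For $0<\tau_1<\tau_2$,
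\[
f_{\msf B}(m\tau_1)-f_{\msf B}(m\tau_2)\ge\frac1m\sum_{k=1}^m\big(f_{\msf A_k}(\tau_1)-f_{\msf A_k}(\tau_2)\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $J$ be the trace of the Fisher information matrix. We use two standard facts~\cite{DCT}. First, de Bruijn's identity gives
\[
-\tau f_{\msf A}'(\tau)=\frac{\log e}2\Big(1-\frac\tau nJ(\msf A+\sqrt\tau\Z)\Big).
\]
Second, the Fisher information inequality gives $J(\sum_{k=1}^m\msf G_k)\le m^{-2}\sum_kJ(\msf G_k)$ for independent $\msf G_k$, and adding a further independent vector does not increase $J$. Take $\msf G_k=\msf A_k+\sqrt\tau\Z^{(k)}$. Then $m\tau J(\msf B+\sqrt{m\tau}\Z)\le\frac1m\sum_k\tau J(\msf G_k)$. Integrating against $d\tau/\tau$ proves the lemma.
\end{IEEEproof}

\section*{Appendix B}

We prove Lemma~\ref{lem:period}. Give $[0,T]$ the pseudometric $\rho(u-v)$. Let $u_1,\dots,u_M$ be a maximal set of points with pairwise distances at least $1/B$. It is finite because $\rho(v)\le|v|$.

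\emph{A lower bound on $M$.}
Let $\msf J$ be the first index with $\rho(\V-u_{\msf J})<1/B$. Let $p_0$ be the density of $\W$, and let $p_1$ be the density of $\V-u_{\msf J}+\W$ given a value of $\msf J$. By convexity, their total variation distance $\lambda$ is at most $1/B$. The second moment of $p_1$ is at most $2T^2+2\E\W^2\le2^{4B}/(2\pi e)$.

If $\lambda>0$, write $p_i=(1-\lambda)p_*+\lambda p_i'$ for $i=0,1$, where $p_*=\min\{p_0,p_1\}/(1-\lambda)$. Since $p_0\le1$, we have $h(p_0')\ge\log\lambda$. The moment bound gives $h(p_1')\le2B+\frac12\log(1/\lambda)$. The entropy of a two-component mixture exceeds the weighted mean of the component entropies by an amount in $[0,1]$. Hence
\[
h(p_1)-h(p_0)\le1+2B\lambda+\tfrac32\lambda\log(1/\lambda)<4 .
\]
If $\lambda=0$, the difference is zero. Therefore
\[
\phi\le H(\msf J)+h(\V+\W\mid\msf J)-h(\W)\le\log M+4 .
\]
In particular, $M\ge2$.

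\emph{Packing translates.}
For each $m$, the continuous function $u\mapsto\rho(u-u_m)$ on $[0,T]$ takes the value $0$ and a value at least $1/B$. So for each integer $0\le k\le1/(9B\eta)$, there is a point $u_{mk}\in[0,T]$ at distance exactly $3\eta k\le1/(3B)$ from $u_m$. Distinct points with the same $m$ are at distance at least $3\eta$. Points with different $m$ are at distance at least $1/(3B)\ge3\eta$. There are at least $M/(9B\eta)$ points in all.

Let $A$ be the intersection of $\{\rho\le\eta\}$ with an interval of length $T$. The translates $A+u_{mk}$ are disjoint, because an intersection would put two of the points within $2\eta$ of each other. They all lie in an interval of length $2T$. Thus
\[
\frac{|A|}T\le\frac{18B\eta}M\le288\,B\,\eta\,2^{-\phi}.
\]
\hfill$\blacksquare$

\end{document}
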